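\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\D}{\mathbf{D}}

\title{A Short Convergence Proof for\\ Federated Submodel Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit federated submodel averaging (FedSubAvg), in which each client trains only the parameters that its data touch and the server rescales each parameter's update by the number of clients holding it. Ding et al.\ bounded its rate of convergence to stationary points on non-convex objectives. We give a one-page proof of their theorem. Submodel averaging is an orthogonal projection, which reduces their client drift lemma to one line. Every iteration, with or without communication, is a sample mean of accumulated local updates, so one variance estimate covers both gradient noise and client sampling. The resulting bound is no larger than the original in any term and holds for every learning rate. It has no separate gradient variance term, and its drift term does not depend on how rare the features are.
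\end{abstract}

\section{Introduction}

In federated learning, $N$ clients train a shared model by running stochastic gradient descent (SGD) locally and periodically merging the results, most often by federated averaging (FedAvg)~\cite{mcmahan}. One group of convergence analyses assumes that all clients take part in every round and follows the average of their local models~\cite{stich,yu}. A second group lets the server sample $K$ clients per round, and bounds the sampling error in addition to the gradient noise~\cite{li,wang}.

When the data are sparse, a client touches only part of the model, called its submodel. Plain averaging then dilutes the updates of the parameters that few clients hold. Kone\v{c}n\'y et al.~\cite{konecny} compensated, as a heuristic inside a variance-reduced method, by multiplying the update of parameter $m$ by $N/n_m$, where $n_m$ is the number of its holders. Ding et al.~\cite{ding} applied this factor to FedAvg and named the method FedSubAvg. Their main convergence theorem~\cite[Theorem~3]{ding} gives the rate $O(\sqrt{N/(n_{\min}KT)})$ after $T$ iterations, where $n_{\min}=\min_m n_m$. A similar coverage parameter appears in the analysis of pruned local models~\cite{zhou}, which concerns a different algorithm and carries a pruning error.

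The only proof of this theorem that we know is the original one. It splits the error into eight auxiliary quantities and carries the weights $1/n_m$ through most of them. It also treats client drift, gradient noise, and client sampling by three separate calculations.

We replace these calculations with two observations. First, averaging each parameter over its holders is an orthogonal projection. The local models are therefore at least as close to their average as to the model from which the round began. Second, an iteration without communication is an aggregation step that samples all $N$ clients, so a single variance bound applies at every iteration. Both the bias and the variance of a step are then controlled by one quantity, the distance that the clients travel within a round.

The tools themselves are known. Averaging as a projection in a product space is familiar from consensus optimization; see~\cite[Section~7.2]{boyd} for averaging over overlapping index sets and~\cite{splitting} for the federated setting. Letting unselected clients run virtually follows~\cite{li,ding}. The closing descent calculation is the usual one for SGD with biased gradients~\cite{yu,ajalloeian}. No result of these papers is assumed.

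This paper contributes the following.
\begin{itemize}[leftmargin=*]
\item We prove the theorem of Ding et al., including its explicit constants, with one elementary lemma.
\item The same proof removes the gradient variance term and divides the drift term by $4N/n_{\min}$. It needs no restriction on the learning rate.
\item We show that smoothness in the theorem has to mean Lipschitz gradients, as it does in the original proof. A quadratic upper bound alone does not suffice.
\end{itemize}

\section{Problem Formulation}

This section recalls the setting of~\cite{ding}. Throughout, $|\cdot|$ is the Euclidean norm and $[N]=\{1,\dots,N\}$.

\textbf{Objective and Submodels.} A model is a vector $\X\in\R^M$. Client $i$ holds the parameters in a set $S(i)\subseteq[M]$ and has a loss $f_i(x)=\E_{\xi_i}[F(x,\xi_i)]$ on $\R^{S(i)}$. The objective is
\[
f(\X)=\frac1N\sum_{i=1}^N f_i\big(\X_{S(i)}\big),
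\]
and $\X^*$ is a minimizer. Vectors in $\R^{S(i)}$ are padded with zeros when they are summed across clients.

\textbf{Parameter Heat.} Parameter $m$ is held by $n_m\ge1$ clients. We write $n_{\min}=\min_m n_m$ and $\D=\operatorname{diag}(N/n_1,\dots,N/n_M)$. As in~\cite{ding}, stationarity is measured by $\nabla f(\X)^\top\D\nabla f(\X)$.

\section{Algorithm Description}

We now describe FedSubAvg and write all of its iterations in one form.

The algorithm starts from a fixed model $\X^1$ and runs in rounds of $I$ iterations with learning rate $\gamma$. For an iteration $t$, let $s$ be the first iteration of its round. Client $i$ starts the round at $x_i^s=\X^s_{S(i)}$ and computes stochastic gradients $g_i^t=\nabla F(x_i^t,\xi_i^t)$. Its accumulated update is
\[
u_i^t=-\gamma\sum_{\tau=s}^{t}g_i^\tau .
\]
If $I\nmid t$, it continues from $x_i^{t+1}=\X^s_{S(i)}+u_i^t$. If $I\mid t$, the server takes a uniformly random set $C_t$ of $K$ clients and forms $\X^{t+1}=\X^s+\frac1K\D\sum_{i\in C_t}u_i^t$, from which the next round starts. The samples $\xi_i^t$ and the client sets are mutually independent, and the stochastic gradients are unbiased. In practice only the selected clients compute. Letting the others run virtually does not change the server's models.

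At every iteration, the global model is defined in~\cite{ding} as $\X^t=\D\big(\frac1N\sum_i x_i^t\big)$, which averages each parameter over its holders. At the start of a round this is the server's model. Setting $C_t=[N]$ when $I\nmid t$, we obtain for \emph{every} $t$
\begin{equation}\label{step}
\X^{t+1}=\X^s+\D\cdot\frac1{|C_t|}\sum_{i\in C_t}u_i^t,\qquad |C_t|\ge K .
\end{equation}

\section{Theoretical Analysis}

We state the assumptions and the guarantee, and then check that it contains the theorem of Ding et al.

\begin{assumption}[Smoothness]\label{smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Second Moment]\label{moment}
$\E|g_i^t|^2\le G^2$ for all $i$ and $t$.
\end{assumption}

Ding et al.\ also assume that the variance of each $g_i^t$ is at most $\sigma^2$, which we do not use. They write $L$-smoothness as a quadratic upper bound on $f_i$, but their proof uses Assumption~\ref{smooth} to bound the term $D$ in their Appendix~C.4. Appendix~\ref{app:smooth} shows that their inequality is false under the upper bound alone.

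\begin{theorem}\label{main}
Under Assumptions~\ref{smooth} and~\ref{moment}, for every $\gamma>0$ and $T\ge1$,
\begin{equation}\label{new}
\E\left[\frac1T\sum_{t=1}^T\nabla f(\X^t)^\top\D\nabla f(\X^t)\right]
\le\frac{2\big(f(\X^1)-f(\X^*)\big)}{\gamma T}+\gamma^2I^2G^2L^2+\frac{\gamma NI^2G^2L}{n_{\min}K}.
\end{equation}
If $T\ge(n_{\min}K/N)^3$ and $\gamma=\Theta\big(\sqrt{n_{\min}K/(NT)}\big)$, the right side is $O\big(\sqrt{N/(n_{\min}KT)}\big)$, where $I$, $G$, $L$, and $f(\X^1)-f(\X^*)$ are treated as constants.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~3 of~\cite{ding} bounds the same left side by
\begin{equation}\label{old}
\frac{2\big(f(\X^1)-f(\X^*)\big)}{\gamma T}+\frac{2\gamma L\sigma^2}{n_{\min}}+\frac{4N\gamma^2I^2G^2L^2}{n_{\min}}+\frac{2\gamma NI^2G^2L}{n_{\min}K},
\end{equation}
and asserts the same rate for $T>n_{\min}K^3/N$. Since $n_{\min}\le N$, each term of \eqref{new} is at most its counterpart in \eqref{old}, and $(n_{\min}K/N)^3\le n_{\min}K^3/N$. Theorem~\ref{main} therefore implies both parts of their theorem.

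\section{Comparison with Earlier Proofs}

Table~\ref{tab} shows what becomes of each part of the original argument.

\begin{table}[h]
\centering
\caption{The proof in~\cite[Appendices~C.3 and~C.4]{ding} and the present proof.}\label{tab}
\smallskip
\begin{tabular}{p{0.16\linewidth}p{0.40\linewidth}p{0.33\linewidth}}
\toprule
 & Ding et al. & This paper\\
\midrule
Client drift & A lemma with three estimates ($A_1,A_2,A_3$), then a weighted bound ($D$) & The nearest-point property of a projection, in \eqref{bias}\\[3pt]
Noise & A split ($C_2^i$) into gradient noise ($E_1^i$) and sampling noise ($E_2^i$), the latter by cases & One use of Lemma~\ref{sample}, the same at every iteration\\[3pt]
Descent & Expanded in weighted quadratic forms ($C_1^i$) & The unweighted SGD calculation\\[3pt]
Learning rate & A term is dropped whose sign is favorable only for $\gamma\le1/(2L)$ & Any $\gamma>0$, since $\gamma L-1\le\gamma^2L^2$\\
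\bottomrule
\end{tabular}
\end{table}

The closest short proof that we know is that of Yu et al.~\cite[Lemma~1 and Theorem~1]{yu}. It covers only full models and full participation ($n_{\min}=K=N$) with $\gamma\le1/L$, where it gives the sharper noise term $\gamma L\sigma^2/N$. It consists of a drift lemma, a variance calculation, and a descent step. Our proof handles submodels and client sampling with no additional step, and with a shorter drift argument. Merging the two sources of noise is affordable because the last term of \eqref{old} already charges a full round's sampling error to every iteration.

\section{Conclusion}

In the product space of the clients' submodels, FedSubAvg is SGD with a bias and a variance that are both bounded by the distance traveled in one round. This gives its convergence theorem in a slightly stronger form. It also locates the cost of rare features: $n_{\min}$ enters only once, in the variance.

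\appendix

\section{Proof of Theorem~\ref{main}}\label{app:main}

\subsection{Additional Notation}

For tuples $y,z\in\prod_i\R^{S(i)}$, put
\[
\langle y,z\rangle=\frac1N\sum_i y_i^\top z_i,\qquad \|z\|^2=\langle z,z\rangle,\qquad \bar z=\frac1N\sum_i z_i\in\R^M .
\]
We identify a model $\X$ with the tuple $(\X_{S(i)})_i$. Then $\bar\X=\D^{-1}\X$ and $\langle\X,z\rangle=\X^\top\bar z$. Hence $z$ and the model $Pz=\D\bar z$ have the same inner product with every model, so \emph{$P$ is the orthogonal projection onto the models}. The same two identities give, for $v\in\R^M$,
\begin{equation}\label{norm}
\|\D v\|^2=v^\top\D v\le\frac N{n_{\min}}|v|^2 .
\end{equation}
Finally, let $h(z)=(\nabla f_i(z_i))_i$. By Assumption~\ref{smooth}, $h$ is $L$-Lipschitz in $\|\cdot\|$.

\subsection{Key Lemma}

The lemma is the standard second-moment calculation for a simple random sample.

\begin{lemma}\label{sample}
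Let $z$ be a random tuple with independent, square-integrable components, and let $C$ be an independent, uniformly random $k$-subset of $[N]$. Then $Z=\frac1k\sum_{i\in C}z_i$ has mean $\mu=\E\bar z$, and $\E|Z-\mu|^2\le\E\|z\|^2/k$.
\end{lemma}
\begin{proof}
Each index lies in $C$ with probability $k/N$, which gives the mean. Each pair of distinct indices lies in $C$ with the same probability $p\le k^2/N^2$. The terms $(\E z_i)^\top\E z_j$ with $i\ne j$ sum to at most $N^2|\mu|^2$, so
\[
k^2\,\E|Z|^2=\frac kN\sum_i\E|z_i|^2+p\sum_{i\ne j}(\E z_i)^\top\E z_j\le k\,\E\|z\|^2+k^2|\mu|^2 .\qedhere
\]
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{main}}

Fix $t$, let $s$ be the first iteration of its round, and put $\rho=N/(n_{\min}K)$. Let $\E_t$ denote expectation conditional on all $\xi_i^\tau$ and $C_\tau$ with $\tau<t$. Define
\[
a=Ph(\X^t)=\D\nabla f(\X^t),\qquad b=Ph(x^t)=P\,\E_tg^t .
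\]
By \eqref{norm}, $\|a\|^2=\nabla f(\X^t)^\top\D\nabla f(\X^t)$ is the quantity to be bounded. Since $\E\|g^\tau\|^2\le G^2$ for all $\tau$, the inequalities of Jensen and Minkowski give
\[
\E\|b\|^2\le G^2,\qquad \E\|x^t-\X^s\|^2\le\gamma^2(I-1)^2G^2,\qquad \E\|u^t\|^2\le\gamma^2I^2G^2 .
\]
The iterates are square-integrable and $f$ grows at most quadratically, so all expectations below are finite.

\textbf{Bias.} The model nearest to $x^t$ is $Px^t=\X^t$. Therefore
\begin{equation}\label{bias}
\E\|a-b\|^2\le L^2\,\E\|x^t-\X^t\|^2\le L^2\,\E\|x^t-\X^s\|^2\le\gamma^2(I-1)^2G^2L^2 .
\end{equation}

\textbf{Variance.} Given the past, $u_1^t,\dots,u_N^t$ and $C_t$ are independent, so Lemma~\ref{sample} applies to the sample mean in \eqref{step}. It gives $\E_t\X^{t+1}=P\,\E_t(\X^s+u^t)=P\,\E_t(x^t-\gamma g^t)=\X^t-\gamma b$. Together with \eqref{norm}, it then gives
\begin{equation}\label{variance}
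\X^{t+1}=\X^t-\gamma b+e,\qquad \E_te=0,\qquad \E\|e\|^2\le\rho\,\E\|u^t\|^2\le\rho\gamma^2I^2G^2 .
\end{equation}

\textbf{Descent.} Let $d=\X^{t+1}-\X^t$. Averaging the quadratic upper bounds of the $L$-smooth functions $f_i$ gives $f(\X^{t+1})\le f(\X^t)+\langle h(\X^t),d\rangle+\frac L2\|d\|^2$. Since $d$ is a model, $\langle h(\X^t),d\rangle=\langle a,d\rangle$. By \eqref{variance},
\[
\E f(\X^{t+1})\le\E f(\X^t)-\gamma\,\E\langle a,b\rangle+\frac L2\big(\gamma^2\,\E\|b\|^2+\E\|e\|^2\big).
\]
Substituting $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and rearranging, we get
\begin{align*}
\E\|a\|^2-\frac2\gamma\,\E\big[f(\X^t)-f(\X^{t+1})\big]
&\le\E\|a-b\|^2+(\gamma L-1)\,\E\|b\|^2+\frac L\gamma\,\E\|e\|^2\\
&\le\gamma^2I^2G^2L^2+\gamma\rho I^2G^2L .
\end{align*}
The last step uses \eqref{bias}, \eqref{variance}, $\gamma L-1\le\gamma^2L^2$, and $(I-1)^2+1\le I^2$. Averaging over $t=1,\dots,T$ and using $f(\X^{T+1})\ge f(\X^*)$ proves \eqref{new}.

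For $\gamma=\Theta(1/\sqrt{\rho T})$, the first and third terms of \eqref{new} are $O(\sqrt{\rho/T})$. The second is $O(1/(\rho T))$, and $1/(\rho T)\le\sqrt{\rho/T}$ when $T\ge\rho^{-3}$. \qed

\section{Supplementary Notes on the Assumptions}

Neither note is needed for the proof above.

\subsection{The Meaning of Smoothness}\label{app:smooth}

The next example shows that \eqref{old} can fail if Assumption~\ref{smooth} is weakened to
\begin{equation}\label{onesided}
f_i(y)\le f_i(x)+\nabla f_i(x)^\top(y-x)+\frac L2|y-x|^2\qquad\text{for all }x,y .
\end{equation}

\begin{example}
Take one parameter held by two clients, $K=I=2$, exact gradients, $\gamma=1/200$, and $\X^1=0$. Let $\varphi$ be smooth and concave, with $\varphi'=3$ on $(-\infty,-\gamma]$ and $\varphi'=1$ on $[0,\infty)$. With $q(x)=\frac12\max(|x|-1,0)^2$, set $f_1(x)=\varphi(x)+q(x)$ and $f_2(x)=-2x+q(x)$.
\end{example}

Each $f_i$ is a concave function plus $q$, so \eqref{onesided} holds with $L=1$. The objective is coercive and has a minimizer. Starting from $0$, the first client sees the gradients $1,3$ and the second sees $-2,-2$. Their updates cancel, so all rounds are identical, and we may take $G=3$ and $\sigma=0$. The global model alternates between $0$ and $\gamma/2$, and $f'=-1/2$ at both points. The average squared gradient is thus $1/4$ for every $T$, whereas \eqref{old} tends to $144\gamma^2+36\gamma<0.19$ as $T\to\infty$.

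\subsection{Sampling with Replacement}

If $C$ consists of $k\le N$ independent uniform draws, counted with multiplicity, then $\E Z=\mu$ and $k^2\,\E|Z|^2=k\,\E\|z\|^2+k(k-1)\,\E|\bar z|^2$. Lemma~\ref{sample} with all $N$ indices gives $\E|\bar z|^2\le|\mu|^2+\E\|z\|^2/N$, so $\E|Z-\mu|^2\le2\,\E\|z\|^2/k$. The proof goes through with the last term of \eqref{new} doubled. Hence \eqref{old} holds for this sampling scheme as well.

\end{document}
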